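# When Tail Asymmetry Points from Cause to Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional measures of tail association invite a causal reading, but the usual justifications need regular variation and an infinitely high threshold. We prove a copula inequality that makes the asymmetry of the Extreme Tail Association coefficient point from cause to effect at every threshold, and we characterize the mechanisms for which it holds. With additive noise, it holds for all distributions of the cause if and only if the noise has a decreasing failure rate. It also holds whenever the noise is a convex transform of a Gaussian and the cause has a convex score function. Neither of these two conditions can be relaxed, and equality occurs only in the Gaussian model. The results allow unknown increasing transformations of both variables, and they apply under tail dependence and tail independence alike. They yield an exact finite-sample rank test of causal direction and recover the causal order of skewed linear networks.

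*Keywords:* Causal direction, Copula asymmetry, Decreasing failure rate, Exact test, Tail association.

## 1. Introduction

When two variables take extreme values together, one often wants to know which of them drives the other. Das and Liu [5] introduced the Extreme Tail Association (ETA) coefficient $\eta(X|Y)$ and the asymmetry $\Delta(X,Y)=\eta(X|Y)-\eta(Y|X)$ with this question in mind. They surmised that the asymmetry could be used to attribute causation. They also asked which mechanisms generate it, and what remains of it under tail independence, where $\Delta=0$.

Existing causal interpretations of tail asymmetry are asymptotic. Gnecco et al. [10] showed that their causal tail coefficient orients linear models with comparable regularly varying noise; see [3, 16, 17, 20] for recent developments. The limit can lose the direction, for instance when the cause has a heavier tail than the noise [16, Proposition 3.1]. Garcin and Nicolas [8] work at a fixed threshold, but stress that their measure is descriptive.

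Outside extreme value theory, skewness is known to orient linear models observed on their original scale [6, 12]. The post-nonlinear model
$$Y=g_2(g_1(X)+N),\qquad N\text{ independent of }X,\tag{1.1}$$
is generically identifiable [23], but that result does not give a sign rule. Non-exchangeability of copulas has been measured and tested [2, 9, 15], and used to describe time irreversibility [1, 18].

We show that the sign of the ETA asymmetry is governed by an exact inequality, which involves no limit and no moment condition.

### 1.1. The ETA asymmetry at a finite threshold

Let $(X,Y)$ have continuous margins, copula $C$ and survival copula $\overline C$. Put $U=F_X(X)$ and $V=F_Y(Y)$. For a tail fraction $s\in(0,1)$, define $\Lambda_s(a,b)=\overline C(sa,sb)/s$ and
$$\Delta^{(s)}(X,Y)=3\int_0^1\big[\Lambda_s(w,1)^2-\Lambda_s(1,w)^2\big]\,dw .$$
If the tail copula $\Lambda=\lim_{s\downarrow0}\Lambda_s$ exists, then $\Delta^{(s)}\to\Delta$ by bounded convergence and [5, Proposition 2.3].

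For an i.i.d. sample of size $n$, let $\rho_i$ be the rank, counted from the top, of the $X$-value paired with the $i$-th largest $Y$-value. The estimators of [5] are
$$\eta_{k,n}(X|Y)=\frac3{k^3}\sum_{i,j=1}^{k-1}\big(k+1-\max(\rho_i,\rho_j)\big)_+,\qquad \Delta_{k,n}=\eta_{k,n}(X|Y)-\eta_{k,n}(Y|X).$$

**Definition 1.1.** For $0<v<u<1$, let
$$A(u,v)=C(u,v)-C(v,u)=\mathbb P(U\le v,V>u)-\mathbb P(U>u,V\le v).$$
We say that $X$ *leads* $Y$ if $A(u,v)\ge0$ for all such $u,v$. It *strictly leads* $Y$ if the inequality is always strict.

Thus $X$ leads $Y$ if a large $Y$ with a small $X$ is always at least as likely as a large $X$ with a small $Y$.

#### 1.1.1. Properties of the leading relation

1. Since $\overline C(sw,s)-\overline C(s,sw)=A(1-sw,1-s)$, we have
$$\Delta^{(s)}=\frac3s\int_0^1\big[\Lambda_s(w,1)+\Lambda_s(1,w)\big]A(1-sw,1-s)\,dw.\tag{1.2}$$
So leading gives $\Delta^{(s)}\ge0$ for every $s$, and $\Delta\ge0$ when $\Lambda$ exists. Strict leading gives $\Delta^{(s)}>0$ for every $s$.

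2. By (1.2) and continuity, leading is equivalent to $\Delta^{(s)}\ge0$ for every $s$ and every continuous nonnegative weight inserted in its integral. Our necessity statements refer to this property.

3. Leading is invariant under strictly increasing transformations of either variable. Results for $Y=X+N$ therefore apply to (1.1) with unknown strictly increasing $g_1,g_2$, with $g_1(X)$ as the cause.

4. $X$ (strictly) leads $Y$ if and only if $-Y$ (strictly) leads $-X$.

5. Property 1 uses a special feature of the ETA coefficient: it integrates only over levels beyond the threshold. The finite-threshold causal tail coefficients satisfy
$$\mathbb E[V\mid U>t]-\mathbb E[U\mid V>t]=\frac1{1-t}\int_0^1[C(t,w)-C(w,t)]\,dw .$$
The integral on the right has mean zero over $t\in(0,1)$, so this difference cannot be positive at every threshold.

Section 2 contains the two main theorems, examples, and an application to networks. Section 3 shows that $\Delta_{k,n}$ recovers the sign. Section 4 gives the exact test, and Section 5 discusses limitations. Proofs are in the Appendix. Throughout, $Z$ is an independent standard normal variable with distribution function $\Phi$ and density $\phi$.

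## 2. Tail asymmetry in causal models

Cut points $x_1<x_2$ divide the line into $I_1=(-\infty,x_1]$, $I_2=(x_1,x_2]$ and $I_3=(x_2,\infty)$. Cut points $y_1<y_2$ define $J_1,J_2,J_3$ in the same way. Put
$$P_{ij}=\mathbb P(X\in I_i,Y\in J_j),\qquad K=P_{13}P_{21}P_{32}-P_{31}P_{12}P_{23}.$$
The condition $K=0$ is Kolmogorov's criterion for reversibility [14]. We call the cut points *matched* at $v<u$ if $F_X(x_1)=F_Y(y_1)=v$ and $F_X(x_2)=F_Y(y_2)=u$. The next lemma is the three-state case of the circulation decomposition [18].

**Lemma 2.1.** *For matched cut points,*
$$A(u,v)=P_{13}-P_{31}=P_{21}-P_{12}=P_{32}-P_{23},\tag{2.1}$$
*and $A(u,v)$ has the same sign as $K$.*

*Proof.* The first equality is the definition of $A$. The others hold because each row sum equals the corresponding column sum. Now compare the two products in $K$ factor by factor. ∎

### 2.1. Arbitrary causes

A *monotone mechanism* is a Markov kernel whose survival function $S(y|x)=\mathbb P(Y>y\mid X=x)$ is nondecreasing in $x$. We consider the *overshoot condition*
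$$S(y'|x')\,S(y|x)\le S(y'|x)\,S(y|x')\quad\text{whenever }x<x',\ y<y',\ S(y|x')<1.\tag{O}$$
It says that, once an uncertain exceedance of $y$ has occurred, a weaker cause goes with a stochastically larger overshoot.

A continuous law has a *decreasing failure rate* (DFR) if it is carried by some $[a,\infty)$, with $a$ finite, on which its log-survival function is finite and convex.

**Theorem 2.2.** *Let $Y$ be generated from $X$ by a monotone mechanism.*

*(a) If* (O) *holds, then $K\ge0$ for every law of $X$ and all cut points. Hence $X$ leads $Y$ whenever both margins are continuous.*

*(b) If $S$ is jointly continuous and* (O) *fails, then there is an absolutely continuous law of $X$ under which $X$ does not lead $Y$.*

*(c) Let $Y=X+N$, where $N$ is independent of $X$ and has a continuous law. Then $X$ leads $Y$ for every continuous law of $X$ if and only if $N$ is DFR. In that case $X$ always leads strictly.*

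*Proof.* See Appendix A. ∎

**Remark 1.** The proof of (a) uses the assumptions only at $y_1$ and $y_2$. If they hold for $y\ge y_*$, then $\Delta^{(s)}\ge0$ for all $s<\mathbb P(Y>y_*)$, whatever the mechanism does below $y_*$.

### 2.2. Noise at least as skewed as the Gaussian

DFR noise is bounded below, and it has a decreasing density. Far more general noise is allowed if we restrict the cause.

**Definition 2.3.** A variable $N$ is *Gaussian-convex* if $N\overset{d}{=}T(Z)$ for a convex, strictly increasing $T$. Equivalently, $F_N$ is continuous and $\Phi^{-1}\circ F_N:\mathbb R\to[-\infty,\infty)$ is concave.

A variable $X$ has *convex score* if its density $p$ is positive and $C^1$ on some $(\ell,\infty)$ with $\ell\ge-\infty$, vanishes elsewhere, and $(\log p)'$ is convex on $(\ell,\infty)$.

The first notion is van Zwet's skewness order [22] relative to the Gaussian. A density with convex score is log-concave: a convex score that increased somewhere would tend to $+\infty$, contradicting integrability.

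**Theorem 2.4.** *Let $X$ and $N$ be independent.*

*(a) If $X$ has convex score and $N$ is Gaussian-convex, then $X$ leads $X+N$. It leads strictly unless both $X$ and $N$ are Gaussian.*

*(b) Suppose $N$ has a density that is positive and continuous on an open interval and zero elsewhere. If $Z$ leads $\varepsilon Z+N$ for all $\varepsilon>0$, then $N$ is Gaussian-convex.*

*(c) Suppose $X$ has a density that is positive and $C^3$ on an open interval and zero elsewhere. If $X$ leads $X+\tau Z$ for all $\tau>0$, then $X$ has convex score.*

*Proof.* See Appendix A. ∎

To see what (b) and (c) mean together, take a class of causes and a class of noises. Suppose both consist of smooth laws as above, are closed under scaling, and contain the Gaussian. Then every cause leads its effect under every noise if and only if all the causes have convex score and all the noises are Gaussian-convex.

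**Proposition 2.5.** *Laws with convex score and DFR laws are Gaussian-convex. So is any nonzero linear combination, with nonnegative coefficients, of independent Gaussian-convex variables.*

*Proof.* See Appendix A. ∎

### 2.3. Examples

**Example 2.6 (Standard models).** Theorem 2.2(c) covers generalized Pareto noise with nonnegative shape, and gamma or Weibull noise with shape at most one. The cause is arbitrary. Condition (O) also holds, with equality, for $Y=\max(X,N)$ and any independent $N$. This includes [5, Example 2.8].

Normal, left-truncated normal and Gumbel laws have convex score. So do gamma laws with shape at least one and Weibull laws with shape in $[1,2]$. In Theorem 2.4 the noise may be any of these or any increasing convex transform of them, such as a lognormal or Fréchet variable.

**Example 2.7 (The limit loses the direction).** Let $X$ be standard normal and $N$ standard exponential, with $Y=X+N$. Then $\mathbb P(Y>y)\sim e^{1/2-y}$ and $\mathbb P(X>x,Y>y)\le e^{-y}\mathbb E[e^X;X>x]$. So $\Lambda=0$ and $\Delta=0$.

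If instead $X$ and $N$ are Pareto and $X$ has the heavier tail, then $\Lambda(a,b)=\min(a,b)$, and again $\Delta=0$. Both causal tail coefficients equal one in this case [16]. In both models, Theorem 2.2 gives $\Delta^{(s)}>0$ for every $s$.

**Example 2.8 (Reversal).** By Property 4, if $-N$ is DFR, then the *effect* strictly leads the cause. This can survive in the limit. Let $X$ and $E$ be independent standard exponentials and $Y=X-E$. Then $\Lambda(a,b)=\mathbb E\min(a,bW)$, where $W=2e^{-E}$ is uniform on $(0,2)$. Integration gives
$$\Delta(X,Y)=\tfrac32\log2-\tfrac{23}{20}\approx-0.11 .$$
So a causal reading of $\Delta$ needs an assumption on the noise.

### 2.4. Networks

Let $W_j=\sum_i b_{ji}W_i+\varepsilon_j$ on a directed acyclic graph, with positive edge weights and independent noises. We observe $X_j=g_j(W_j)$ for unknown strictly increasing $g_j$. The next result is a rank version of the source search in [21].

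**Corollary 2.9.** *Fix any $s\in(0,1)$. Suppose all noises are Gaussian-convex, and those at source nodes are non-Gaussian with convex score. Then $j$ is a source if and only if $\Delta^{(s)}(X_j,X_i)\ge0$ for all $i\ne j$. The descendants of a source are the nodes for which this inequality is strict.*

*If all noises are non-Gaussian with convex score, the same criterion applies conditionally on the nodes already found. It then determines a causal order and all ancestral relations.*

*Proof.* See Appendix A. ∎

## 3. Asymptotic behavior

The sign is correct at the threshold actually used, so the bias $\Delta^{(k/n)}-\Delta$ plays no role. We only need to control the sampling error, which we do by a standard argument (compare [11]).

**Proposition 3.1.** *For continuous margins, $2\le k<n$ and $0<\varepsilon\le1$,*
$$\mathbb P\Big(|\Delta_{k,n}-\Delta^{(k/n)}|>36\varepsilon+\frac{24}k\Big)\le2e^{-k\varepsilon^2/3}.$$

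*Proof.* See Appendix B. ∎

If $X$ strictly leads $Y$, then $s\mapsto\Delta^{(s)}$ is positive and continuous. This gives the following.

**Corollary 3.2.** *Suppose $X$ strictly leads $Y$. If $k/n\to s\in(0,1)$, then $\mathbb P(\Delta_{k,n}\le0)$ tends to zero exponentially in $n$. More generally, it tends to zero whenever $\sqrt k\,\Delta^{(k/n)}\to\infty$. This holds if $k/n\to0$ sufficiently slowly, even when $\Delta=0$ or $\Lambda$ does not exist.*

## 4. Testing for causal direction

Consider the null hypothesis
$$\mathcal H_0:\ X\text{ is generated from }Y\text{ by a monotone mechanism satisfying (O)}.$$
It includes independence and every reversed post-nonlinear model with DFR noise. By Theorem 2.2(a), it implies $K\le0$ at all cut points, including cut points chosen from the data. We can therefore use the conditional test of quasi-symmetry [4, 19] in one-sided form, with cut points given by ranks.

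**Algorithm 1.**

1. Fix $1\le m<k\le n$. Let $x_1,x_2$ be the $k$-th and $m$-th largest $X$-values, and define $y_1,y_2$ likewise.
2. Delete the at most four observations that supply these values. Let $n_{ij}$ be the number of remaining observations in $I_i\times J_j$.
3. For integers $r$, put
$$W(r)=\frac1{(n_{13}+r)!\,(n_{21}+r)!\,(n_{32}+r)!\,(n_{31}-r)!\,(n_{12}-r)!\,(n_{23}-r)!},$$
with $W(r)=0$ if any argument is negative.
4. Report $\mathsf p=\sum_{r\ge0}W(r)\big/\sum_{r\in\mathbb Z}W(r)$.

**Theorem 4.1.** *Let the observations be i.i.d. with continuous margins.*

*(a) Under $\mathcal H_0$, we have $\mathbb P(\mathsf p\le\alpha)\le\alpha$ for all $n,k,m$ and $\alpha\in(0,1)$.*

*(b) If $nA(1-m/n,1-k/n)/\sqrt k\to\infty$, then $\mathsf p\to0$ in probability. In particular, this holds if $X$ strictly leads $Y$ and $m/n$, $k/n$ have distinct limits in $(0,1)$.*

*Proof.* See Appendix C. ∎

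The test needs no resampling, no second-order condition and no assumption of tail dependence.

## 5. Conclusion

The causal reading of the ETA asymmetry proposed in [5] is correct at every threshold for two maximal classes of models. It is reversed for their mirror images. Three limitations remain.

1. The theorems orient an unconfounded causal link. They do not exclude a hidden common cause.
2. Necessity is proved for the leading relation, that is, for all thresholds and weights together. The single unweighted coefficient may have the correct sign in a larger class.
3. Symmetric heavy-tailed noise, such as Student's $t$, belongs to neither class. An analogue of Theorem 2.4 for levels above the median, with kurtosis in place of skewness, would be useful for financial returns. We have not proved one.

## Appendix A. Proof of results in Section 2

Write $q_j(x)=\mathbb P(Y\in J_j\mid X=x)$, so that $P_{ij}=\int_{I_i}q_j\,dF_X$.

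### A.1. Proof of Theorem 2.2

**(a)** Take $x\in I_1$, $x'\in I_2$ and $x''\in I_3$, and suppose $q_1(x'')>0$. Condition (O) at $x<x''$ and $y_1<y_2$ reads $q_2(x)q_3(x'')\le q_3(x)q_2(x'')$. Since $q_3$ is nondecreasing and $q_1$ is nonincreasing,
$$
\begin{aligned}
q_2(x)q_3(x')q_1(x'')&\le q_2(x)q_3(x'')q_1(x'')\\
&\le q_3(x)q_2(x'')q_1(x'')\le q_3(x)q_1(x')q_2(x'').
\end{aligned}\tag{A.1}
$$
The inequality between the outer terms is trivial if $q_1(x'')=0$. Integrating over $I_1\times I_2\times I_3$ gives $K\ge0$. Now apply Lemma 2.1.

**(b)** If (O) fails, there are $x<x'$ and $y_1<y_2$ with $q_1(x')>0$ and $q_2(x)q_3(x')>q_3(x)q_2(x')$. Choose short disjoint intervals $R_1<R_2<R_3$, with $R_1$ near $x$ and $R_2,R_3$ near $x'$. Let $Q_{ij}$ be the average of $q_j$ over $R_i$. By continuity,
$$Q_{12}Q_{23}Q_{31}>Q_{13}Q_{21}Q_{32}.$$
The stochastic matrix $Q$ is therefore irreducible. Let $\pi$ be its stationary distribution, which is positive.

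Let $X$ be uniform on $R_i$ with probability $\pi_i$, and choose $x_1,x_2$ between the intervals. Then $P_{ij}=\pi_iQ_{ij}$. Stationarity says that the cut points are matched, and $K<0$. Both margins are continuous, so Lemma 2.1 gives $A<0$.

**(c)** Here $S(y|x)=\overline F(y-x)$, where $\overline F=1-F_N$. Condition (O) becomes
$$\overline F(t+h)\overline F(t')\le\overline F(t'+h)\overline F(t)\qquad(t<t',\ h>0,\ \overline F(t)<1).$$
This holds if $N$ is DFR.

Conversely, taking $t'=t+h$ gives $\overline F(t+h)^2\le\overline F(t)\overline F(t+2h)$. Starting from a point where $0<\overline F<1$, this shows that $\overline F$ never vanishes. It also shows that $\log\overline F$ is midpoint convex, hence convex, on $\{\overline F<1\}=(a,\infty)$. A convex function on $\mathbb R$ that is bounded above is constant, so $a$ is finite. Thus $N$ is DFR, and the equivalence follows from (a) and (b).

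For strictness, note that a DFR survival function is positive, and strictly decreasing where it is below one. Take matched cut points. Then $P_{13}>0$, so $A>0$ if $P_{31}=0$. Otherwise $q_1(x'')>0$ on a subset of $I_3$ of positive probability. On that subset $q_1(x')>q_1(x'')$ and $q_3(x)q_2(x'')>0$, so the last inequality in (A.1) is strict. Hence $K>0$. ∎

### A.2. Proof of Theorem 2.4(a)

We first treat Gaussian noise, and then compare general noise with it. Both steps use sign-change arguments in the tradition of [13].

**Lemma A.1.** *If $X$ has convex score and is not Gaussian, then $X$ strictly leads $X+\tau Z$ for every $\tau>0$.*

*Proof.* Rescale so that $\tau=1$, and fix matched cut points. Note that $\ell<x_1$. The normal location family has a strictly monotone likelihood ratio, so $q_2/q_1$ and $q_3/q_2$ are strictly increasing.

*Step 1: a symmetric reference table.* Choose $\lambda>0$ and $c$ with $y_i=\lambda x_i+c$ for $i=1,2$. Put
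$$p_0(x)=\exp\{-\tfrac12(\lambda^2-1)x^2-(1+\lambda)cx\}.\tag{A.2}$$
This function need not be integrable. However,
$$p_0(x)\,\phi(\lambda z+c-x)\ \propto\ \exp\{-\tfrac12\lambda^2(x^2+z^2)+\lambda xz-\lambda c(x+z)\}$$
is symmetric in $(x,z)$. It is integrable on $I_i\times I_j$ for $i\ne j$, because there $xz$ is bounded above by a multiple of $1+|x|+|z|$. Substituting $y=\lambda z+c$ shows that
$$w_{ij}:=\int_{I_i}q_jp_0\,dx\quad\text{satisfies}\quad 0<w_{ij}=w_{ji}<\infty\qquad(i\ne j).\tag{A.3}$$

*Step 2: integration by parts.* Let $f=p/p_0$. On $(\ell,\infty)$ the function $(\log f)'$ is convex, so $f$ has at most three monotone pieces. If $\ell$ is finite, $f$ vanishes to the left of $\ell$ and has a finite nonnegative jump there.

Let $\mu_{ij}$ be the probability measure with density $\mathbb I_{I_i}q_jp_0/w_{ij}$. For $i<j$, put
$$E_{ij}(z)=w_{ij}\,\mu_{ij}((-\infty,z))\,\mu_{ji}([z,\infty)).$$
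By (A.3) and Fubini's theorem,
$$P_{ji}-P_{ij}=w_{ij}\iint[f(x')-f(x)]\,\mu_{ij}(dx)\,\mu_{ji}(dx')=\int E_{ij}\,df .$$
Fubini's theorem applies because the variation of $f$ on $(x,x']$ is at most $f(x)+f(x')$ plus a constant. By (2.1),
$$A=\int E_{12}\,df=\int E_{23}\,df=-\int E_{13}\,df.\tag{A.4}$$
The functions $E_{12}$, $E_{23}$ and $E_{13}$ are continuous. They are positive exactly on $(-\infty,x_2)$, $(x_1,\infty)$ and $\mathbb R$, respectively.

*Step 3: where $f$ decreases.* If $f$ were nondecreasing, (A.4) would give $A\ge0$ and $A\le0$, and then $df=0$. So $p$ would be a multiple of $p_0$ on $\mathbb R$, and $X$ would be Gaussian.

Hence $\{f'<0\}$ is a nonempty interval $(z_1,z_2)$, possibly unbounded. By convexity of $(\log f)'$, we have $f'>0$ on $(\ell,z_1)\cup(z_2,\infty)$.

If $z_2\le x_1$, then $A=\int E_{23}\,df>0$. If $z_1\ge x_2$, then $A=\int E_{12}\,df>0$. From now on assume $z_1<x_2$ and $z_2>x_1$.

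*Step 4: matching the signs.* Put $G_1=E_{12}/E_{13}$ and $G_2=E_{23}/E_{13}$.

- On $I_1$, we have $G_2=0$, and $G_1(z)=\int_{-\infty}^zq_2p_0\big/\int_{-\infty}^zq_3p_0$ is strictly decreasing.
- On $I_2$, we have $G_1'=-q_1p_0/w_{13}$ and $G_2'=q_3p_0/w_{13}$, and $q_3/q_1$ is strictly increasing.
- On $I_3$, we have $G_1=0$, and $G_2(z)=\int_z^\infty q_2p_0\big/\int_z^\infty q_1p_0$ is strictly increasing.

So for any $\alpha,\beta>0$, the function $\alpha G_1+\beta G_2$ first strictly decreases and then strictly increases.

If $z_1$ and $z_2$ are finite, take
$$\alpha=G_2(z_2)-G_2(z_1)>0,\qquad\beta=G_1(z_1)-G_1(z_2)>0.$$
Then $\alpha G_1+\beta G_2$ takes the same value $\gamma\ge0$ at $z_1$ and $z_2$. In the other cases, take $(\alpha,\beta,\gamma)$ to be

- $(0,1,G_2(z_2))$ if only $z_1$ is infinite;
- $(1,0,G_1(z_1))$ if only $z_2$ is infinite;
- $(0,0,1)$ if both are infinite.

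In every case $H=\alpha E_{12}+\beta E_{23}-\gamma E_{13}$ is negative on $(z_1,z_2)$ and nonnegative elsewhere. These are the signs of $df$. By (A.4),
$$(\alpha+\beta+\gamma)A=\int H\,df>0.\qquad∎$$

Now let $C_\tau$ be the copula of $(X,X+\tau Z)$. For $a,b\in(0,1)$, the map $\tau\mapsto C_\tau(a,b)$ is continuous, with limits $\min(a,b)$ at $0$ and $ab$ at $\infty$.

This map is also strictly decreasing. Indeed, let $\tau<\tau'$, and let $m,m'$ be the $b$-quantiles of $X+\tau Z$ and $X+\tau'Z$. The function $\Phi((m-x)/\tau)-\Phi((m'-x)/\tau')$ has mean zero under $p$, and changes sign once, from positive to negative. Its integral against $p$ up to the $a$-quantile of $X$ is therefore positive.

**Lemma A.2.** *Let $X$ have convex score, let $N$ be Gaussian-convex, and let $C$ be the copula of $(X,X+N)$. Suppose $v<u$ and*
$$C(u,v)=C_{\tau_1}(u,v),\qquad C(v,u)=C_{\tau_2}(v,u).$$
*Then $\tau_1\le\tau_2$. The inequality is strict if $X$ is Gaussian and $N$ is not.*

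*Proof.* Take cut points matched for $(X,Y)$, where $Y=X+N$. For $i=1,2$, choose an affine function $L_i$ with slope $1/\tau_i$ such that $\mathbb E\,\Phi(L_i(y_i-X))=F_Y(y_i)$. Put
$$t_1=y_1-x_2<t_2=y_2-x_1,\qquad \omega_i(t)=p(y_i-t),\qquad\delta_i=F_N-\Phi\circ L_i .$$
The weight $\omega_i$ is positive exactly on $(-\infty,b_i)$, where $b_i=y_i-\ell>t_i$. The choice of $L_i$ and $\tau_i$ gives
$$\int_{t<t_i}\delta_i\omega_i=\int_{t>t_i}\delta_i\omega_i=0.\tag{A.5}$$
Since $\Phi^{-1}\circ F_N$ is concave, $\{\delta_i\ge0\}$ is an interval. By (A.5), it has points on both sides of $t_i$. We claim that
$$\int_{t>t_2}\delta_1\omega_2\le0,\qquad\int_{t<t_1}\delta_2\omega_1\le0.\tag{A.6}$$

For the first inequality, let $c=\sup\{\delta_1\ge0\}$. If $c\ge b_1$, then (A.5) forces $\delta_1=0$ on $(t_1,b_1)$. A concave function that agrees with $L_1$ on an interval lies below it everywhere. So $\delta_1\le0$, and the inequality holds.

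If $c<b_1$, put $r=\mathbb I_{\{t>t_2\}}\omega_2/\omega_1$. By log-concavity of $p$, this function is nondecreasing on $(t_1,b_1)$. As $\delta_1<0$ beyond $c$, (A.5) gives
$$\int_{t>t_2}\delta_1\omega_2\le\int_{t_1}^{b_1}\delta_1r\,\omega_1=\int_{t_1}^{b_1}\delta_1\,[r-r(c)]\,\omega_1\le0.\tag{A.7}$$

For the second inequality, let $c'=\inf\{\delta_2\ge0\}$. If $c'=-\infty$, then $\delta_2=0$ on $(-\infty,t_2)$ by (A.5), and there is nothing to prove. Otherwise $\tilde r=\mathbb I_{\{t<t_1\}}\omega_1/\omega_2$ is nonincreasing on $(-\infty,t_2)$, and
$$\int_{t<t_1}\delta_2\omega_1=\int_{t<t_2}\delta_2\,[\tilde r-\tilde r(c')]\,\omega_2\le0 .$$
This proves (A.6).

Subtracting (A.5) from (A.6) gives
$$\int_{t>t_2}(\Phi\circ L_2-\Phi\circ L_1)\,\omega_2\le0,\qquad\int_{t<t_1}(\Phi\circ L_1-\Phi\circ L_2)\,\omega_1\le0 .$$
Thus $L_2\le L_1$ at some point to the right of $t_2$, and $L_2\ge L_1$ at some point to the left of $t_1$. So $1/\tau_2\le1/\tau_1$.

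Finally, let $X$ be Gaussian and suppose $\tau_1=\tau_2$. Then $L_1=L_2$, so the first integral in (A.6) is zero. Here $b_1=\infty$, and $r$ is positive and strictly increasing on $(t_2,\infty)$. If $c$ were finite, the last inequality in (A.7) would be strict. Hence $c=\infty$, and $\delta_1\le0$ as above. Since $\omega_1>0$ everywhere, (A.5) gives $\delta_1\equiv0$. So $N$ is Gaussian. ∎

*Proof of Theorem 2.4(a).* Fix $v<u$ and matched cut points. Since $N$ is unbounded above, $P_{13}>0$. If $P_{31}=0$, then $A>0$.

Otherwise $C(u,v)$ and $C(v,u)$ are both less than $v$. Both exceed $uv$, because $F_N(y_i-X)$ is a nonincreasing function of $X$ that is not almost surely constant. So $\tau_1$ and $\tau_2$ as in Lemma A.2 exist, and
$$C(u,v)=C_{\tau_1}(u,v)\ \ge\ C_{\tau_2}(u,v)\ \ge\ C_{\tau_2}(v,u)=C(v,u).$$
The first inequality is Lemma A.2, and it is strict if $X$ is Gaussian and $N$ is not. The second is strict for non-Gaussian $X$ by Lemma A.1. For Gaussian $X$ it is an equality, since Gaussian copulas are symmetric. ∎

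### A.3. Proof of Theorem 2.4(b) and (c)

**(b)** Write $F=F_N$, let $q$ be its density, and put $z_u=\Phi^{-1}(u)$. Let $y_\varepsilon$ be the $v$-quantile of $\varepsilon Z+N$, so that $y_\varepsilon\to F^{-1}(v)$. The copula $C^\varepsilon$ of $(Z,\varepsilon Z+N)$ satisfies
$$\frac{C^\varepsilon(u,v)-uv}{\varepsilon}=\mathbb E\Big[(\mathbb I_{\{Z\le z_u\}}-u)\frac{F(y_\varepsilon-\varepsilon Z)-F(y_\varepsilon)}\varepsilon\Big]\longrightarrow\phi(z_u)\,q(F^{-1}(v)).$$
Dominated convergence applies because $F$ is bounded, and Lipschitz near $F^{-1}(v)$. Leading therefore implies
$$\frac{q(F^{-1}(v))}{\phi(z_v)}\ge\frac{q(F^{-1}(u))}{\phi(z_u)}\qquad(v<u).$$
This says that $\Phi^{-1}\circ F$ has a nonincreasing derivative on the support of $N$. Its inverse is the required convex function.

**(c)** Suppose first that the support of $X$ has a finite right endpoint $x^*$. Take $\tau=1$, fix $v$, and let $u\uparrow1$, so that $y_2\to\infty$. For a fixed $x'\in(x_1,x^*)$,
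$$P_{31}\ge(1-u)\Phi(y_1-x^*),\qquad P_{13}\le\Phi(x_1-y_2),\qquad1-u\ge\mathbb P(X>x')\Phi(x'-y_2).$$
Thus $P_{13}=o(P_{31})$, which contradicts leading. So the support is unbounded above.

Next suppose that $\kappa=(\log p)'''(x_0)/6<0$ at some point $x_0$ of the open support. The density of $(X-x_0)/\tau$ is proportional to $p_\tau(z)=p(x_0+\tau z)/p(x_0)$. Put
$$g_\tau(z)=\exp(a\tau z+\tfrac12b\tau^2z^2),$$
where $a$ and $b$ are the first two derivatives of $\log p$ at $x_0$. As $\tau\downarrow0$,
$$p_\tau\to1,\qquad\tau^{-3}(p_\tau-g_\tau)\to\kappa z^3\qquad\text{in }L^1(e^{-z^2/4}dz).\tag{A.8}$$
Indeed, Taylor's theorem gives pointwise convergence and domination on $|z|\le\zeta/\tau$ for a small fixed $\zeta$. The remaining contribution is exponentially small in $\tau^{-2}$.

In the rescaled model the noise is $Z$. Take $x_1=-h$ and $x_2=h$, with $h>0$, and define
$$M_i(g,y)=\int[\mathbb I_{\{z\le x_i\}}-\Phi(y-z)]\,g(z)\,dz,$$
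$$D(g,y_1,y_2)=\int_{z\le-h}\Phi(z-y_2)g(z)\,dz-\int_{z>h}\Phi(y_1-z)g(z)\,dz .$$
The matched cut points solve $M_i(p_\tau,y_i)=0$, and $A$ is a positive multiple of $D(p_\tau,y_1,y_2)$.

For small $\tau$, the function $g_\tau$ has the form (A.2), with $\lambda^2=1-b\tau^2$ and $c=-a\tau/(1+\lambda)$. By (A.3), all three functionals vanish for $g_\tau$ at the points $y_i^0=\lambda x_i+c$, which tend to $x_i$.

The kernels of these functionals and their $y$-derivatives are $O(e^{-z^2/4})$, locally uniformly in $y$. So (A.8) can be inserted into them. Direct calculation gives
$$M_i(1,y)=x_i-y,\qquad M_i(z^3,x_i)=-\tfrac14(6h^2+3),\qquad\partial_{y_i}D(1,-h,h)=-\Phi(-2h).$$
Each $M_i(p_\tau,\cdot)$ is decreasing, with derivative tending to $-1$ locally uniformly. Hence
$$y_i-y_i^0=-\tfrac14\kappa\tau^3(6h^2+3)+o(\tau^3),$$
and
$$D(p_\tau,y_1,y_2)=\kappa\tau^3\Big[(3h^2+\tfrac32)\Phi(-2h)-2\int_h^\infty z^3\Phi(-z-h)\,dz\Big]+o(\tau^3).$$
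As $h\to\infty$, the integral is asymptotic to $\tfrac12h^2\Phi(-2h)$. So the bracket is positive for a large fixed $h$. Then $A<0$ for small $\tau$, a contradiction. Thus $(\log p)'''\ge0$. ∎

### A.4. Proof of Proposition 2.5 and Corollary 2.9

*Proof of Proposition 2.5.* Let $p$ have convex score and distribution function $F$, and suppose $\Phi^{-1}\circ F$ is not concave. Lowering a suitable chord slightly gives a Gaussian distribution function $F_0$, with density $p_0$, such that $F-F_0$ takes the signs $+,-,+$ in this order.

Since $F-F_0$ vanishes at $\pm\infty$, the difference $p-p_0$ takes the signs $+,-,+,-$ in this order. So $p/p_0$ decreases, increases, and decreases again. This is impossible, because $\log(p/p_0)$ has a convex derivative on $(\ell,\infty)$ and $p=0$ to the left of $\ell$.

A DFR variable is an increasing convex function of an exponential variable, which has convex score. It is therefore Gaussian-convex.

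For the last assertion we use Ehrhard's inequality [7]. If $\gamma_d$ is the standard Gaussian measure, $B_0,B_1\subset\mathbb R^d$ are nonempty convex sets and $0<\theta<1$, then
$$\Phi^{-1}\big(\gamma_d(\theta B_0+(1-\theta)B_1)\big)\ge\theta\,\Phi^{-1}(\gamma_d(B_0))+(1-\theta)\,\Phi^{-1}(\gamma_d(B_1)).$$
The combination in question has a continuous law, is unbounded above, and is a convex function of a standard Gaussian vector. Applying the inequality to the sublevel sets of that function proves the required concavity. ∎

*Proof of Corollary 2.9.* Let $j$ be a source and $i\ne j$. Then $W_i=c\,W_j+N$, where $N$ is independent of $W_j$ and is Gaussian-convex by Proposition 2.5. Moreover $c\ge0$, with $c>0$ exactly when $i$ is a descendant of $j$.

If $c=0$, the pair is independent and $\Delta^{(s)}=0$. If $c>0$, Theorem 2.4(a) and (1.2) give $\Delta^{(s)}(X_j,X_i)>0$. A node $j$ that is not a source has a source ancestor $i$, and then $\Delta^{(s)}(X_j,X_i)<0$.

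Conditioning on a set of nodes that contains all its ancestors fixes the noises in that set. The other $W_i$ then follow, up to constant shifts, the same model on the remaining subgraph. The last assertion follows by induction. ∎

## Appendix B. Proof of results in Section 3

*Proof of Proposition 3.1.* Put $s=k/n$. Let $\mathcal A_w$ index the $\lceil kw\rceil$ largest $X$-values, and let $\mathcal B$ index the $k-1$ largest $Y$-values. Expanding the square shows, as in [5], that
$$\eta_{k,n}(X|Y)=3\int_0^1\big(|\mathcal A_w\cap\mathcal B|/k\big)^2\,dw .$$
Let $\mathcal A'_w=\{i:U_i>1-sw\}$ and $\mathcal B'=\{i:V_i>1-s\}$. The sets $\mathcal A_w$ and $\mathcal A_w'$ are nested, and so are $\mathcal B$ and $\mathcal B'$. Therefore
$$\big||\mathcal A_w\cap\mathcal B|-k\Lambda_s(w,1)\big|\le2+\sum_{l=1}^3|B_l-\mathbb EB_l|,\tag{B.1}$$
where $B_1=|\mathcal A_w'|$, $B_2=|\mathcal B'|$ and $B_3=|\mathcal A'_w\cap\mathcal B'|$. These are binomial variables with means at most $k$.

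Use $|a^2-b^2|\le2|a-b|$ on $[0,1]$, and treat $\eta_{k,n}(Y|X)$ in the same way. This gives
$$|\Delta_{k,n}-\Delta^{(s)}|\le(36R+24)/k,$$
where $R$ is the average, over $w$ and over six terms, of absolute centered binomials with means at most $k$.

By Jensen's inequality, $\mathbb Ee^{\theta R}\le2\exp\{k(e^\theta-1-\theta)\}$ for $\theta>0$. Taking $\theta=\log(1+\varepsilon)$ yields $\mathbb P(R>k\varepsilon)\le2e^{-k\varepsilon^2/3}$ for $\varepsilon\le1$. ∎

## Appendix C. Proof of results in Section 4

*Proof of Theorem 4.1.* **(a)** Fix a possible tuple of indices supplying the four cut points, and fix the observations with those indices. Up to null sets, these indices supply the required order statistics exactly when the other observations have prescribed row and column totals. Those other observations are i.i.d. and independent of the fixed ones.

So, conditionally on the deleted observations and their indices, $(n_{ij})$ is a multinomial table conditioned on its margins. Its cell probabilities are the $P_{ij}$ at the realized cut points, and they satisfy $K\le0$ under $\mathcal H_0$.

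If $P_{13}P_{21}P_{32}=0$, then one of $n_{13},n_{21},n_{32}$ is zero almost surely. In that case $W(r)=0$ for $r<0$, and $\mathsf p=1$. Otherwise all six off-diagonal probabilities are positive, and
$$\vartheta=\frac{P_{13}P_{21}P_{32}}{P_{31}P_{12}P_{23}}\le1 .$$

Condition also on all the sums $n_{ij}+n_{ji}$. Two tables with the same margins and the same such sums differ by an antisymmetric matrix with zero row sums. Such a matrix adds some integer $r$ to cells $13,21,32$ and subtracts $r$ from cells $31,12,23$.

The remaining tables thus form a one-parameter family. The conditional probability of each is proportional to $\vartheta^{n_{13}}/\prod_{i\ne j}n_{ij}!$. The number $\mathsf p$ is the upper tail probability of the observed $n_{13}$ when $\vartheta=1$. By the monotone likelihood ratio, $n_{13}$ is stochastically smaller when $\vartheta\le1$. Hence $\mathbb P(\mathsf p\le\alpha)\le\alpha$, conditionally and therefore unconditionally.

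**(b)** Put
$$D=\min(n_{13}-n_{31},\,n_{21}-n_{12},\,n_{32}-n_{23}).$$
Suppose $D>0$, and let $j=\lfloor D/4\rfloor$. For $r\ge-j$ with $W(r)>0$,
$$\frac{W(r+1)}{W(r)}=\frac{n_{31}-r}{n_{13}+r+1}\cdot\frac{n_{12}-r}{n_{21}+r+1}\cdot\frac{n_{23}-r}{n_{32}+r+1}\le1-\frac D{2(k+1)}=:\theta .$$
Indeed, the last two factors are at most one, and the first is at most $\theta$ because $n_{13}\le k$. If $r\ge-j$ and $W(r)=0$, then also $W(r+1)=0$. It follows that $\sum_{r\ge0}W(r)\le\theta^j\sum_{r\ge-j}W(r)$, so
$$\mathsf p\le\exp\Big\{-\frac{\lfloor D/4\rfloor D}{2(k+1)}\Big\}.$$

The nested-set argument of (B.1) gives
$$n_{13}-n_{31}=nA(1-m/n,1-k/n)+O_{\mathbb P}(\sqrt k).$$
The other two differences in $D$ equal this one up to a bounded amount, because row and column totals agree up to the deleted observations. Hence $D/\sqrt k\to\infty$ in probability, and $\mathsf p\to0$ in probability. ∎
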